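# A short proof of asymptotic normality for graph-based two-sample tests with repeated measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-based tests compare two groups by counting edges in a similarity graph on the pooled data. Zhang, Merikangas, Li and Shou extended these tests to repeated measurements. Their main theorem states that three standardized edge counts are asymptotically jointly Gaussian under the permutation null. In this paper, we give a short, self-contained proof of that theorem. We write the three counts as polynomials in the group labels whose coefficients sum to zero. A symmetry argument then replaces the permuted labels by independent ones, and a telescoping sum gives the limiting characteristic function. The proof needs no Stein's method, no permutation moment formulas and no conditional limit theorem. It also replaces the original condition on edge neighborhoods by a strictly weaker degree condition, which is necessary under the remaining assumptions.

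## 1. Introduction

Studies with wearable devices typically follow each participant for several days and summarize each day by an object such as a histogram of activity intensities. A comparison of two groups must then handle non-Euclidean observations that are dependent within individuals. Zhang et al. (2021) do so by building a similarity graph on all observations and permuting the group labels of whole individuals. Their tests are functions of three standardized edge counts, $Z_{\mathrm{out},w}$, $Z_{\mathrm{out},d}$ and $Z_{\mathrm{in}}$. We consider their Theorem 3.1, which gives the joint limit of these counts and underlies all of their asymptotic $p$-values.

Limit theorems for edge counts have been proved in several ways. Friedman and Rafsky (1979) relied on the moment method of Daniels (1944), whose conditions were weakened by Pham, Möcks and Sroka (1989). Chen and Friedman (2017) and Chen, Chen and Su (2018) applied Stein's method to independent labels and then conditioned on the group sizes. Zhu and Chen (2024) refined this approach to cover much denser graphs. Bresler and Nagaraj (2018) used exchangeable pairs for regular graphs. Recently, Athreya et al. (2026) characterized the asymptotic normality of the monochromatic edge count under independent labels.

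The proof of Zhang et al. (2021) follows the conditioning approach. It computes moments under two null distributions, applies the local dependence bound of Chen and Shao (2005) to two layers of neighborhoods, and compares the limiting variances and correlations. However, the conditioning event has probability of order $N^{-1/2}$. A weak limit does not determine conditional distributions on such events, so that step requires a further argument.

We give a proof that avoids all of these steps, in the tradition of the coupling method of Hájek (1960, 1961). Jogdeo (1968) extended Hájek's reduction to double-indexed rank statistics, and Shapiro and Hubert (1979) combined his result with a limit theorem for independent variables. Lu, Yang and Wang (2023, Appendix C) proved first- and second-order versions of the coupling for randomized experiments. These are the closest precedents for our argument. For independent labels, we use the martingale decomposition of a quadratic form (see de Jong, 1987), the exponential compensation from proofs of the martingale central limit theorem (Brown, 1971), and a variance bound of the type of Efron and Stein (1981).

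None of these tools is new, and we prove what we need of each. Our contribution is a reduction under which each takes only a few lines. After the edge weights are centered, disjoint pairs of edges cancel from the coupling error and never have to be estimated. Every remaining error is controlled by the degrees of the individuals.

## 2. Edge-count statistics for repeated measurements

### 2.1. The permutation null distribution

There are $N=n_1+n_2$ individuals, with $n_1,n_2\ge2$, and each contributes $l$ observations. The similarity graph $G$ is a fixed simple graph on the $Nl$ observations, such as a union of edge-disjoint minimum spanning trees. Under the permutation null, group 1 is a uniformly chosen set of $n_1$ individuals and group 2 is its complement. Let $x_u=1$ if individual $u$ is in group 1 and $x_u=0$ otherwise.

### 2.2. Statistics based on the similarity graph

Let $G_{\mathrm{out}}$ consist of the edges joining different individuals and $G_{\mathrm{in}}$ of the remaining edges. For $u\ne v$, let $D_{uv}$ be the number of edges between individuals $u$ and $v$. Let $D_{uu}$ be the number of edges within individual $u$, and put $D_u=\sum_{v\ne u}D_{uv}$. The edge counts are

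$$
R_{\mathrm{out},1}=\sum_{u<v}D_{uv}x_ux_v,\qquad
R_{\mathrm{out},2}=\sum_{u<v}D_{uv}(1-x_u)(1-x_v),\qquad
R_{\mathrm{in},1}=\sum_uD_{uu}x_u .
$$

The *standardization* of a statistic $R$ is $(R-\mathbf ER)/\sqrt{\mathbf{Var}R}$, with exact moments under the permutation null. The statistics $Z_{\mathrm{out},w}$, $Z_{\mathrm{out},d}$ and $Z_{\mathrm{in}}$ are the standardizations of

$$
(n_2-1)R_{\mathrm{out},1}+(n_1-1)R_{\mathrm{out},2},\qquad R_{\mathrm{out},1}-R_{\mathrm{out},2},\qquad R_{\mathrm{in},1},
$$

respectively. We write $\mathbf Z=(Z_1,Z_2,Z_3)^T=(Z_{\mathrm{out},w},Z_{\mathrm{out},d},Z_{\mathrm{in}})^T$.

### 2.3. Polynomial expressions of the statistics

Set

$$
p=\frac{n_1-1}{N-2},\qquad q=1-p=\frac{n_2-1}{N-2},\qquad \xi_u=x_u-p .
$$

Center each family of weights at its average:

$$
d_{1,uv}=D_{uv}-\frac{|G_{\mathrm{out}}|}{\binom N2}\quad(u\neq v),\qquad
d_{2,u}=D_u-\frac{2|G_{\mathrm{out}}|}{N},\qquad
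d_{3,u}=D_{uu}-\frac{|G_{\mathrm{in}}|}{N}.
$$

Let $s_1^2=\sum_{u<v}d_{1,uv}^2$ and $s_k^2=\sum_ud_{k,u}^2$ for $k=2,3$. We suppose $s_1,s_2,s_3>0$, which holds for large $N$ under the conditions of Section 3. For $z\in\mathbb R^N$, define

$$
F_1(z)=\frac1{pq\,s_1}\sum_{u<v}d_{1,uv}z_uz_v,\qquad
F_k(z)=\frac1{\sqrt{pq}\,s_k}\sum_ud_{k,u}z_u\quad(k=2,3).
$$

Each $F_k$ is homogeneous, and its coefficients sum to zero.

**Lemma 2.1.** *For $k=1,2,3$, the statistic $Z_k$ is the standardization of $F_k(\xi)$.*

All proofs are given in Supplement A.

## 3. Limiting distribution under the permutation null

For an edge $e\in G$, let $A_e$ be the set of edges that touch an individual touched by $e$, and let $B_e=\bigcup_{e'\in A_e}A_{e'}$. We write $a\asymp b$ when $a/b$ is bounded away from zero and infinity. Zhang et al. (2021) denote this relation by $a=O(b)$, whereas we use $O$ only for upper bounds.

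Their assumptions are that $n_1\asymp N$, $n_2\asymp N$, $l$ is bounded, and the following conditions hold.

**Condition 1 (C1):** $|G_{\mathrm{out}}|\asymp N$ and $|G_{\mathrm{in}}|\asymp N$.

**Condition 2 (C2):** $s_2^2=\sum_uD_u^2-4|G_{\mathrm{out}}|^2/N\asymp N$ and $s_3^2=\sum_uD_{uu}^2-|G_{\mathrm{in}}|^2/N\asymp N$.

**Condition 3 (C3):** $\sum_{e\in G_{\mathrm{out}}}|A_e||B_e|=o(N^{3/2})$.

They also assume that the following limits exist:

$$
\frac{|G_{\mathrm{out}}|}N\to b_1,\quad \frac{s_2^2}N\to b_2,\quad \frac{|G_{\mathrm{in}}|}N\to b_4,\quad \frac{s_3^2}N\to b_5,\quad \frac1N\sum_uD_{uu}D_u\to b_6. \tag{3.1}
$$

Their additional limit $b_3=\lim N^{-1}\sum_{u\ne v}D_{uv}^2$ is not needed here, and $n_1/N$ need not converge.

**Theorem 3.1** (Zhang et al., 2021). *Suppose that $n_1,n_2\asymp N$, that $l$ is bounded, and that C1–C3 and (3.1) hold. Then, under the permutation null, $\mathbf Z$ converges in distribution to $\mathcal N_3(\mathbf 0,\Gamma)$ as $N\to\infty$, where*

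$$
\Gamma=\begin{pmatrix}1&0&0\\0&1&\rho_Z\\0&\rho_Z&1\end{pmatrix},\qquad
\rho_Z=\frac{b_6-2b_1b_4}{\sqrt{b_2b_5}} .
$$

The case $|\rho_Z|=1$ is included. Our proof uses C3 and the bound on $l$ only to obtain

**Condition 3′ (C3′):** $\max_u(D_u+D_{uu})=o(N^{1/2})$.

This condition cannot be weakened further.

**Corollary 3.2.** *Suppose that $n_1,n_2\asymp N$ and that C1, C2 and (3.1) hold, with no restriction on $l$. Then $\mathbf Z$ converges in distribution to $\mathcal N_3(\mathbf 0,\Gamma)$ if and only if C3′ holds.*

To see that the corollary covers more graphs, take $l=2$ and $m=\lfloor N^{1/3}\rfloor$. Join each pair among the first $m$ individuals by one edge, join the other individuals in a cycle, and give every even-numbered individual an internal edge. Then C1, C2, C3′ and (3.1) hold, with $(b_1,b_2,b_4,b_5,b_6)=(1,1,\tfrac12,\tfrac14,1)$. However, each of the $\binom m2$ edges between the first $m$ individuals has $|A_e|\ge m-1$ and $|B_e|\ge\binom m2$. The sum in C3 is therefore at least of order $N^{5/3}$.

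## 4. Discussion

In this paper, we have derived the joint limit of the three edge counts from two elementary lemmas. The first shows that the statistics are close in mean square to their counterparts under independent labels. Mean-square approximation carries means and variances along with it, so the exact permutation moments are never computed. The second is a central limit theorem for independent labels. It is short because the martingale increments and their total conditional variance have deterministic bounds, so no truncation or fourth-moment expansion is required.

These bounds use $\sum_uD_u^2=O(N)$, which follows from C1 and C2. The argument as given does not cover the denser graphs that Zhu and Chen (2024) treat for data without repeated measurements. It would be interesting to find an equally short proof in that setting.

## Supplement A: Proofs

### A.1. Proof of Lemma 2.1

For $u\ne v$,

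$$
qx_ux_v+p(1-x_u)(1-x_v)=\xi_u\xi_v+pq,\qquad
x_ux_v-(1-x_u)(1-x_v)=\xi_u+\xi_v+2p-1 .
$$

Hence $qR_{\mathrm{out},1}+pR_{\mathrm{out},2}$, $R_{\mathrm{out},1}-R_{\mathrm{out},2}$ and $R_{\mathrm{in},1}$ differ by constants from

$$
\sum_{u<v}D_{uv}\xi_u\xi_v,\qquad \sum_uD_u\xi_u,\qquad \sum_uD_{uu}\xi_u ,
$$

respectively. The sums $\sum_{u<v}\xi_u\xi_v$ and $\sum_u\xi_u$ are symmetric in the labels, so they are constant under the permutation null. Centering the weights therefore changes each expression by a constant only. Standardization is unaffected by additive constants and positive factors. ∎

### A.2. Proof of Theorem 3.1

Let $U_1,\dots,U_N$ be independent and uniform on $[0,1]$. Realize the permutation null by setting $x_u=1$ when $U_u$ is among the $n_1$ smallest values. On the same space, define independent labels

$$
y_u=\mathbf 1(U_u\le p),\qquad \eta_u=y_u-p .
$$

Thus $\mathbf E\eta_u=0$, $\mathbf E\eta_u^2=pq$ and $|\eta_u|\le1$. For a real polynomial $f(z)=\sum_ua_uz_u+\sum_{u<v}a_{uv}z_uz_v$, put $a_{vu}=a_{uv}$ and

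$$
h_u=h_u(f)=|a_u|+\sum_{v\ne u}|a_{uv}| .
$$

**Lemma A.1.** *If $f$ is homogeneous of degree $r\in\{1,2\}$ and its coefficients sum to zero, then*

$$
\mathbf E\{f(\xi)-f(\eta)\}^2\le\frac4{\sqrt N}\sum_uh_u^2 .
$$

*Proof.* One of the sets $\{u:x_u=1\}$ and $\{u:y_u=1\}$ contains the other, so the two labelings differ in exactly $|\sum_uy_u-n_1|$ places. The pairs $(x_u,y_u)$ are exchangeable, $|Np-n_1|=|2p-1|\le1$, and $N\ge4$. Hence

$$
\mathbf P(x_u\ne y_u)=\frac1N\,\mathbf E\Big|\sum_vy_v-n_1\Big|\le\frac{\sqrt{Npq}+1}{N}\le\frac1{\sqrt N}.
$$

Index the coefficients of $f$ by the $r$-element sets $I$, and let $\Delta_I=\prod_{u\in I}\xi_u-\prod_{u\in I}\eta_u$. Both products lie in $\{-p,q\}$ if $r=1$ and in $\{-pq,\,p-pq,\,q-pq\}$ if $r=2$, so $|\Delta_I|\le1$. Also $\Delta_I=0$ when the labelings agree on $I$. Therefore

$$
|\mathbf E(\Delta_I\Delta_J)|\le 2/\sqrt N\quad\text{for all }I,J .
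$$

By exchangeability, $\mathbf E(\Delta_I\Delta_J)$ takes the same value $\gamma$ for all disjoint $I$ and $J$. Since $\sum_{I,J}a_Ia_J=0$, we may subtract $\gamma$ from every expectation, and the disjoint pairs drop out:

$$
\mathbf E\Big(\sum_Ia_I\Delta_I\Big)^2
=\sum_{I\cap J\ne\emptyset}a_Ia_J\{\mathbf E(\Delta_I\Delta_J)-\gamma\}
\le\frac4{\sqrt N}\sum_u\Big(\sum_{I\ni u}|a_I|\Big)^2 .
$$

The inner sum is $h_u$. ∎

**Lemma A.2.** *Let $f$ depend on $N$. Suppose that $\sum_uh_u^2\le K$ for a constant $K$, that $\varepsilon=\max_uh_u\to0$, and that $\mathbf{Var}f(\eta)\to\sigma^2\geq 0$. Then $\mathbf Ee^{if(\eta)}\to e^{-\sigma^2/2}$.*

*Proof.* Define

$$
H_u=a_u+\sum_{v<u}a_{uv}\eta_v,\qquad V=pq\sum_uH_u^2 .
$$

Then $f(\eta)=\sum_u\eta_uH_u$, where $H_u$ depends only on $\eta_1,\dots,\eta_{u-1}$. The summands are centered and orthogonal, so $\mathbf EV=\mathbf{Var}f(\eta)$. Moreover $|H_u|\le h_u$, so $0\le V\le K$.

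Flipping $y_v$ changes $H_u^2$ by at most $2\varepsilon|a_{uv}|$ for $u>v$ and leaves the other terms unchanged. It thus changes $V$ by at most $\varepsilon h_v$. By independence, the difference $\mathbf E(V\mid \eta_1,\dots,\eta_v)-\mathbf E(V\mid \eta_1,\dots,\eta_{v-1})$ is also at most $\varepsilon h_v$ in absolute value. These differences are orthogonal and sum to $V-\mathbf EV$, so $\mathbf{Var}V\le K\varepsilon^2\to0$. Since $V$ is bounded and $\mathbf EV\to\sigma^2$,

$$
\mathbf E\big|e^{V/2}-e^{\sigma^2/2}\big|\to0 . \tag{A.1}
$$

Taylor's formula gives an absolute constant $C$ such that

$$
\big|\mathbf E\exp(it\eta_u+pq\,t^2/2)-1\big|\le C|t|^3\qquad(|t|\le1),
$$

because the linear term has mean zero and the quadratic terms cancel. Let

$$
\Pi_0=1,\qquad \Pi_u=\prod_{v\le u}\exp(i\eta_vH_v+pqH_v^2/2),
$$

so that $|\Pi_u|\le e^K$. Once $\varepsilon\le1$, conditioning on $\eta_1,\dots,\eta_{u-1}$ and taking $t=H_u$ gives $|\mathbf E\Pi_u-\mathbf E\Pi_{u-1}|\le Ce^Kh_u^3$. Summing over $u$,

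$$
\big|\mathbf E\big(e^{if(\eta)}e^{V/2}\big)-1\big|=|\mathbf E\Pi_N-1|\le Ce^KK\varepsilon\to0 .
$$

By (A.1), it follows that $e^{\sigma^2/2}\,\mathbf Ee^{if(\eta)}\to1$. ∎

We now prove the theorem in three steps.

**(1) Degree bounds.** Each of the $D_u$ edges $e\in G_{\mathrm{out}}$ touching individual $u$ has $|B_e|\ge|A_e|\ge D_u$. So C3 gives $\max_uD_u^3=o(N^{3/2})$. Since $D_{uu}\le\binom l2$, Condition C3′ holds.

Next, $pq$ is bounded away from zero, and $s_2^2,s_3^2\asymp N$ by C2. As the $D_{uv}$ are integers, C1 gives

$$
s_1^2=\sum_{u<v}D_{uv}^2-\frac{|G_{\mathrm{out}}|^2}{\binom N2}\ge|G_{\mathrm{out}}|-O(1)\asymp N .
$$

Also $\sum_{v\ne u}|d_{1,uv}|\le D_u+2|G_{\mathrm{out}}|/N$. Thus, uniformly in $u$ and $k$,

$$
h_u(F_k)=O\Big(\frac{1+D_u+D_{uu}}{\sqrt N}\Big).
$$

Conditions C1 and C2 imply $\sum_u(D_u^2+D_{uu}^2)=O(N)$. We conclude that

$$
\sum_uh_u(F_k)^2=O(1),\qquad \max_uh_u(F_k)\to0, \tag{A.2}
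$$

where only the second statement uses C3′.

**(2) Independent labels.** The monomials $\eta_u/\sqrt{pq}$ and $\eta_u\eta_v/(pq)$, $u<v$, are centered and orthonormal. Hence each $F_k(\eta)$ has mean 0 and variance 1, and $F_1(\eta)$ is uncorrelated with the other two. By (3.1),

$$
\mathbf{Cov}\{F_2(\eta),F_3(\eta)\}=\frac{\sum_ud_{2,u}d_{3,u}}{s_2s_3}
=\frac{\sum_uD_{uu}D_u-2|G_{\mathrm{out}}||G_{\mathrm{in}}|/N}{s_2s_3}\to\rho_Z .
$$

Fix $\mathbf t\in\mathbb R^3$ and let $f=\sum_kt_kF_k$. Since $h_u(f)\le\sum_k|t_k|h_u(F_k)$, (A.2) shows that Lemma A.2 applies with $\sigma^2=\mathbf t^T\Gamma\mathbf t$. By Lévy's continuity theorem, $(F_1(\eta),F_2(\eta),F_3(\eta))^T$ converges in distribution to $\mathcal N_3(\mathbf 0,\Gamma)$.

**(3) Permuted labels.** Lemma A.1 and the first part of (A.2) give $\mathbf E\{F_k(\xi)-F_k(\eta)\}^2\to0$. In particular, $\mathbf EF_k(\xi)\to0$ and $\mathbf{Var}F_k(\xi)\to1$. Lemma 2.1 then yields

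$$
\mathbf E\{Z_k-F_k(\eta)\}^2\to0,\qquad k=1,2,3. \tag{A.3}
$$

Thus $\mathbf Z$ has the limit found in step (2). ∎

### A.3. Proof of Corollary 3.2

Sufficiency was proved in A.2. Necessity involves only the two linear statistics, for which it is classical (see Hájek, 1960). We deduce it from the theorem of Cramér (1936): if the sum of two independent random variables is Gaussian, then each is Gaussian or constant.

Suppose that $\mathbf Z$ has the stated limit. Statement (A.3) did not use C3′, so $F_2(\eta)$ and $F_3(\eta)$ both converge in distribution to $\mathcal N(0,1)$. The coefficients of these linear forms are bounded by $(pq)^{-1/2}$.

If C3′ fails, then by C1 and C2 there are $k\in\{2,3\}$, a subsequence and indices $u=u(N)$ along which the coefficient $a_u$ of $F_k$ tends to a nonzero limit and $p$ tends to a limit in $(0,1)$. The remainder $F_k(\eta)-a_u\eta_u$ is independent of $\eta_u$ and has second moment at most 1. It therefore converges in distribution along a further subsequence. This expresses $\mathcal N(0,1)$ as a convolution in which one factor is a nondegenerate two-point distribution, contradicting Cramér's theorem. ∎
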